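# Counting to Infinity with $d$ Measures: Recovery Time of Monotone $\epsilon$-Optimal Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** GODDeS routes packets in a lossy network using one advertised number per node, called its measure. This paper studies how fast schemes of this kind can recover when links deteriorate. We consider deterministic, synchronous, time-invariant protocols whose updates are order-preserving and whose forwarding respects an order-preserving link score. Each node advertises $d$ real numbers and may have unlimited private memory. Networks are directed, and links may be lossless. Let $\epsilon\le 1/8$ and $d\le N-3$. We prove that every such protocol that is $\epsilon$-optimal on networks of up to $N$ nodes can be forced to misroute for $\Omega(N\epsilon^{-1/d})$ consecutive rounds, by degrading two links of a four-node network. We also construct loop-free protocols that recover from every state within a factor $O(\min\{d,1+\log(1/\epsilon)/d\})$ of this bound. The optimal recovery time is therefore $\Theta(N\epsilon^{-1/d})$ for each fixed $d$, and it is $O(N)$ exactly when $d=\Omega(\log(1/\epsilon))$. For $N\ge(d+1)/\epsilon$, the lower bound also holds on dense networks when nodes have identifiers and individual rules. A counterexample shows that the size-independent discount proposed for GODDeS is not $\epsilon$-optimal.

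## I. Introduction & Motivation

Distance-vector protocols can be divided by how they dispose of outdated information. Some attach bookkeeping to each advertisement, such as hop limits, sequence numbers [2] or entire paths [3]. Others iterate an order-preserving map and let obsolete values decay. The second family includes distributed Bellman–Ford and distributed dynamic programming, where monotonicity is the classical tool for proving convergence [4]. Its known weakness is counting to infinity: two nodes can sustain a route that no longer exists by quoting it to each other.

Chattopadhyay's GODDeS [1] belongs to the second family. It seeks delivery probabilities within $\epsilon$ of the optimum, using one scalar per node and a discount $\theta$ that erases the past geometrically. Three guarantees are stated for it:

- The limit does not depend on the initialization.
- The choice $\theta=\epsilon/m^2$ is $\epsilon$-optimal, where $m$ is the largest number of neighbors.
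- Convergence from zero takes $O(Nm^2/\epsilon)$ rounds on $N$ nodes.

The simulations in [1] move the sink and destroy nodes, so the scheme is also meant to recover from obsolete states. Must recovery with one measure cost $N/\epsilon$ rounds? Would a nonlinear rule help, or a second measure?

Reported results do not answer these questions. The slow correction of stale values has been analyzed for adaptive Bellman–Ford [5] and for more general spreading rules, including most reliable paths [6]. Faster repair is obtained in [6], [7] by adding special correction rules. These works concern particular algorithms. The lower bounds of Shihab [8] apply to all protocols, but they rest on the distance that information must travel, and give only a constant on a four-node network. Jukna and Schnitger [9] prove the optimality of Bellman–Ford in a monotone model, but they bound the size of a computation on a fixed input. We know of no earlier lower bound relating accuracy, message dimension and recovery time for arbitrary monotone rules.

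This paper establishes such a relation. Let $T_d(N,\epsilon)$ be the best recovery time of a monotone protocol that advertises $d$ numbers per node, as defined in Section III. For $\epsilon\le1/8$ and $1\le d\le N-3$, we prove

$$
\frac{N-3}{11}\,(8\epsilon)^{-1/d}\;<\;T_d(N,\epsilon)\;\le\;20N\epsilon^{-1/d}\min\Big\{d,\;1+\frac{\ln(1/\epsilon)}{d}\Big\}. \tag{1}
$$

Thus $N/\epsilon$ is the right order for one measure, while two measures reduce it to $N/\sqrt\epsilon$. The lower bound assumes no linearity, continuity or finite precision. It does require monotonicity, as Section VI explains. When $d$ grows with $1/\epsilon$, the two sides of (1) differ by a factor of at most $O(\sqrt{\log(1/\epsilon)})$, which we do not remove.

The main contribution is the lower bound. Its induction follows the binomial recurrence of Erdős and Szekeres [10]. The protocols combine two known ideas. One is scaling [11]. The other is to replace a geometric horizon by an Erlang-type horizon, as in option pricing [12] and reinforcement learning [13]. The latter is motivated by the theorem of Aldous and Shepp [14] that Erlang laws are the least variable phase-type laws of a given order.

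Six sections follow. Section II recalls the routing problem and GODDeS, and Section III defines monotone protocols. Section IV proves the lower bounds, and Section V constructs the protocols. Section VI gives examples, and Section VII concludes with open questions.

## II. Background: Language-Measure Routing

**Definition 1 (Network).** A network has a finite node set $Q$ containing a sink $s$. Each node $i\ne s$ has a list $\mathcal N(i)$ of neighbors to which it can send. The link from $i$ to $j$ delivers a data packet with probability $p_{ij}\in[0,1]$, which is known to $i$. Node $i$ hears the advertisements of the nodes in $\mathcal N(i)$ without loss. A link with $p_{ij}=1$ is *lossless*.

**Definition 2 ($\epsilon$-Optimality).** A policy $\pi$ assigns forwarding probabilities $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}\le1$. Packets that are not forwarded are lost. Let $\rho^\pi_i$ be the probability that a packet from $i$ reaches $s$ when $\pi$ is held fixed. Let $\rho^\star_i$ be the largest product of link probabilities along a path from $i$ to $s$, with $\rho^\star_s=1$ and $\rho^\star_i=0$ if there is no path. The policy is *$\epsilon$-optimal* if $\rho^\pi_i\ge\rho^\star_i-\epsilon$ for every $i$.

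We always have $\rho^\pi\le\rho^\star$, and a tree of best paths attains equality. So $\rho^\star$ is the Utopian performance of [1].

GODDeS is derived from language-measure optimization of probabilistic automata [15]. After its virtual nodes are eliminated, the update is

$$
\nu_i\leftarrow\frac{1-\theta}{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}\max\{\nu_i,\;(1-\theta)p_{ij}\nu_j\}. \tag{2}
$$

Node $i$ forwards uniformly over the links with $(1-\theta)p_{ij}\nu_j\ge\nu_i$. The measure of the sink tends to $1$, and we hold it there.

**Remark 1.** The pseudo-code in [1] compares $\nu_i$ with $\nu_j$, whereas its automaton model and proofs use the virtual-node measure $(1-\theta)p_{ij}\nu_j$. We follow the proofs. Under the other reading, a link to the sink is always used, however lossy it is.

**Notation 1.** Vectors are ordered coordinatewise, and $\vee$ denotes the coordinatewise maximum. By Tarski's theorem [16], an order-preserving self-map $\psi$ of a complete lattice has a least fixed point $\operatorname{lfp}\psi$, and

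$$
\psi(z)\le z\;\Longrightarrow\;\operatorname{lfp}\psi\le z. \tag{3}
$$

In particular, $\psi\le\psi'$ implies $\operatorname{lfp}\psi\le\operatorname{lfp}\psi'$.

## III. Modeling Measure-Based Routing as Monotone Protocols

**Definition 3 (Monotone Protocol).** Let $X=[0,1]^d$. A monotone protocol of *width* $d$ has three parts.

1. *(Advertisement.)* Each node $i\ne s$ has a private state $z_i$ in a complete lattice $Z$. It advertises $x_i=A(z_i)$, where $A:Z\to X$ is order-preserving. The sink advertises $\mathbf 1=(1,\dots,1)$.

2. *(Update.)* In every round,
$$z_i(t+1)=F\big(z_i(t);\,(p_{ij},x_j(t))_{j\in\mathcal N(i)}\big).$$
There is one map $F$ for each list length, and it is order-preserving in every argument.

3. *(Forwarding.)* There is an order-preserving real score $S(p,x)$ such that
$$S(p_{ij},x_j(t))\ge S(p_{ik},x_k(t))\;\Longrightarrow\;\pi_{ij}(t)\ge\pi_{ik}(t).$$
Subject to this, the policy is any function of the node's local data.

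These maps may depend on $N$ and $\epsilon$. They do not depend on the round or on the node.

Informally, better links and better news never lower a node's state, and a better-looking link never receives less traffic. GODDeS is a monotone protocol of width one, with $S(p,x)=px$. The definition also covers Bellman–Ford, value iteration with soft maxima, and arbitrary monotone rounding or filtering. The lattice $Z$ may have any dimension, since the width counts only what is transmitted.

**Definition 4 (Recovery Time and Accuracy).** The *recovery time* of a protocol is the least integer $T$ such that $\pi(t)$ is $\epsilon$-optimal for all $t\ge T$, on every network with at most $N$ nodes and from every initial state. Its minimum over monotone protocols of width $d$ is $T_d(N,\epsilon)$.

A protocol is *$(N,\epsilon)$-accurate* if, on every such network, the run with all nodes starting in the least state has an $\epsilon$-optimal policy in at least one round.

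A finite recovery time implies accuracy. The lower bounds assume only accuracy.

## IV. Limits of Decentralized Recovery

A relay cannot tell whether an advertisement has traveled along a long path or circulated in a short loop. It must preserve the first kind and forget the second. We first turn this requirement into a statement about scores.

**Lemma 1 (Probe).** Let a node $w$ have two links: a lossless link to a node $v$ that advertises $x$, and a link of probability $q$ to the sink. Suppose the current policy is $\epsilon$-optimal.

1. If $\rho^\star_v>q+2\epsilon$, then $S(1,x)>S(q,\mathbf 1)$.
2. If $\rho^\star_v<q-2\epsilon$, then $S(1,x)<S(q,\mathbf 1)$.

*Proof.* If the stated inequality fails, the worse of the two options receives at least as much traffic as the better one. Then
$$\rho^\pi_w\le(q+\rho^\star_v)/2<\max\{q,\rho^\star_v\}-\epsilon=\rho^\star_w-\epsilon. \qquad\blacksquare$$

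The next lemma is the core of the argument. In its application, $g_b$ is the response of a relay whose own link to the sink has quality level $b$.

**Lemma 2 (Persistence).** Let $n\ge1$, $\sigma\ge d$ and $K\ge\binom\sigma d$ be integers. Let $g_0\le g_1\le\dots\le g_K$ be order-preserving self-maps of $[0,1]^d$, and put $y_b=\operatorname{lfp}g_b$. Then some $b<K$ satisfies

$$
g_b^{\sigma n}(y_K)\;\ge\;g_0^{dn}(y_{b+1}).
$$

*Proof.* Put $H(a,j)=g_0^{jn}(y_a)$. This is non-decreasing in $a$. It is non-increasing in $j$, because $g_0(y_a)\le g_a(y_a)=y_a$. In particular $H(a,j)\le y_a$. Since $g_b\ge g_0$ and $g_b(y_b)=y_b$, we have

$$
g_b^{n}\big(H(a,j)\vee y_b\big)\;\ge\;H(a,j+1)\vee y_b\qquad\text{for all }a,b,j. \tag{4}
$$

We prove the following by induction on $f+r$, for $0\le f\le d$ and $r\ge0$.

> **Claim $(f,r)$.** Let $j=d-f$, and let $0\le b<a\le K$ with $a-b\ge\binom{f+r}{f}$. Suppose at least $j$ coordinates $c$ satisfy $H(a,j)_c\le(y_b)_c$. Then some $b'$ with $b\le b'<a$ satisfies
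> $$g_{b'}^{(f+r)n}\big(H(a,j)\vee y_{b'}\big)\ge H(b'+1,d).$$

*(Basis.)* If $f=0$, then $y_b\ge H(a,d)\ge H(b+1,d)$, and $b'=b$ works. If $r=0$, take $b'=a-1$ and apply (4) $f$ times.

*(Step.)* Let $f,r\ge1$, and put $a'=a-\binom{f+r-1}{f-1}$. By Pascal's identity, $a'-b\ge\binom{f+r-1}{f}$. Let $C$ be the set of coordinates with $H(a,j)_c\le(y_b)_c$.

*Case 1: $H(a,j+1)\vee y_b\ge H(a',j)$.* Since $H(a',j)\le H(a,j)$, Claim $(f,r-1)$ applies to the pair $b<a'$ and yields some $b'\ge b$. By (4), the first $n$ applications of $g_{b'}$ take $H(a,j)\vee y_{b'}$ to a point that is at least
$$H(a,j+1)\vee y_{b'}\ \ge\ H(a',j)\vee y_{b'}.$$
Claim $(f,r-1)$ covers the remaining $(f+r-1)n$ applications.

*Case 2: otherwise.* Some coordinate $c$ satisfies
$$\max\{H(a,j+1)_c,\,(y_b)_c\}<H(a',j)_c.$$
Then $(y_b)_c<H(a',j)_c\le H(a,j)_c$, so $c\notin C$. Also $H(a,j+1)_c<H(a',j)_c\le(y_{a'})_c$. Every $c'\in C$ satisfies
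$$H(a,j+1)_{c'}\le H(a,j)_{c'}\le(y_b)_{c'}\le(y_{a'})_{c'}.$$
Thus at least $j+1$ coordinates of $H(a,j+1)$ are at most those of $y_{a'}$. Claim $(f-1,r)$ therefore applies to the pair $a'<a$ and yields some $b'$. Inequality (4) covers the first $n$ applications of $g_{b'}$, and Claim $(f-1,r)$ covers the rest.

This proves the claim. The lemma is Claim $(d,\sigma-d)$ with $b=0$ and $a=K$. $\blacksquare$

**Notation 2.** For $0<\epsilon\le1/8$, put $K=\lceil1/(4\epsilon)\rceil-1$. Then $1/(8\epsilon)\le K<1/(4\epsilon)$. Let $\sigma\ge d$ be the largest integer with $\binom\sigma d\le K$. From $K<\binom{\sigma+1}{d}\le(2\mathrm e\sigma/d)^d$ we obtain

$$
\sigma>\frac d{2\mathrm e}\,(8\epsilon)^{-1/d}. \tag{5}
$$

For $0\le b<K$, put $q_b=(b+\tfrac12)/K$. This differs by more than $2\epsilon$ from both $b/K$ and $(b+1)/K$.

**Proposition 1 (Recovery Lower Bound).** Let $0<\epsilon\le1/8$ and $1\le d\le N-3$. For every $(N,\epsilon)$-accurate monotone protocol of width $d$, there are a four-node network and a steady state with the following property. After two links are suitably degraded at time $0$, the policy $\pi(t)$ fails to be $\epsilon$-optimal for every

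$$
0\le t\le\frac{N-3}{11}\,(8\epsilon)^{-1/d}.
$$

Accuracy is needed only on networks with at most two neighbors per node.

*Proof.* A *relay* is a node with a lossless link to another relay and a second link, its *exit*, to the sink. For $0\le b\le K$ and $x\in X$, define

$$
\Phi_b(x)=\operatorname{lfp}\big[z\mapsto F(z;(1,x),(b/K,\mathbf 1))\big],\qquad g_b(x)=A(\Phi_b(x)).
$$

These maps are order-preserving in both $x$ and $b$. Put $n=\lfloor(N-3)/d\rfloor\ge(N-3)/(2d)$ and $L=dn$. Let $b$ be given by Lemma 2, and write $h_k=g_0^k(y_{b+1})$. The sequence $h_k$ is non-increasing.

*(A long route must be preserved.)* Take relays $v_0,\dots,v_L$ in a ring, where $v_k$ links to $v_{k-1}$ and $v_0$ links to $v_L$. The exit of $v_0$ has probability $(b+1)/K$, and all other exits have probability $0$. Attach a probe $w$ to $v_L$, with $q=q_b$. This network has $L+3\le N$ nodes.

In the run from the least state, we have at all times
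$$z_{v_0}\le\Phi_{b+1}(y_{b+1}),\qquad z_{v_k}\le\Phi_0(h_{k-1})\quad(1\le k\le L).$$
Indeed, these bounds hold initially. They imply $x_{v_k}\le h_k$ for all $k$, and in particular $x_{v_L}\le y_{b+1}$. The next update therefore preserves them, because their right-hand sides are fixed points for these larger inputs.

Here $\rho^\star_{v_L}=(b+1)/K>q_b+2\epsilon$. Accuracy, Lemma 1 and the monotonicity of $S$ give

$$
S(1,h_L)>S(q_b,\mathbf 1). \tag{6}
$$

*(A short loop imitates it.)* Now take two relays $v,v'$ that link to each other, both with lossless exits. Attach a probe to $v$, with $q=q_b$. Put both relays in the state $\Phi_K(y_K)$, so that they advertise $y_K$, and put the probe at a fixed point of its own update. This is a steady state.

At time $0$, lower both exits to $b/K$. The relays keep a common state $z(t)$ and a common advertisement $x(t)$. We have $z(1)\le z(0)$, so $z(t)$ is non-increasing by monotonicity. Hence

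$$
z(t+1)=F\big(z(t);(1,x(t)),(b/K,\mathbf 1)\big)\ge F\big(z(t+1);(1,x(t)),(b/K,\mathbf 1)\big).
$$

By (3), $z(t+1)\ge\Phi_b(x(t))$, and so $x(t+1)\ge g_b(x(t))$. For $t\le\sigma n$, Lemma 2 now gives
$$x(t)\ge x(\sigma n)\ge g_b^{\sigma n}(y_K)\ge h_L.$$
By (6), $S(1,x(t))>S(q_b,\mathbf 1)$. But $\rho^\star_v=b/K<q_b-2\epsilon$, so Lemma 1 shows that $\pi(t)$ is not $\epsilon$-optimal. Finally, (5) gives $\sigma n>(N-3)(8\epsilon)^{-1/d}/(4\mathrm e)$, and $4\mathrm e<11$. $\blacksquare$

The delay is set by the largest network the protocol was designed for, even though the actual network has four nodes. Without such a design limit, the delay is infinite.

**Proposition 2 (No Size-Independent Protocol).** Let $0<\epsilon\le1/8$. Suppose a single monotone protocol of finite width is $(N,\epsilon)$-accurate for every $N$. Then on some four-node network, from some initial state, its policy is never $\epsilon$-optimal.

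*Proof.* In the preceding proof, $K$ does not depend on $N$, so some $b<K$ is selected for infinitely many $N$. The four-node network and its initial state depend only on $b$, while the time bound tends to infinity with $N$. $\blacksquare$

So far, all nodes have run the same rule. We next show that identifiers do not help in large networks.

**Definition 5 (Named Protocol).** Fix a node set $Q$ of size $N$, including the sink. A *named* monotone protocol is as in Definition 3, except that each node has its own $Z_i$, $A_i$, $F_i$ and scores $S_{ij}$. The map $F_i$ has an argument $(p_{ij},x_j)$ for every $j\ne i$. An absent link is encoded by $p_{ij}=0$, and then $F_i$ does not depend on $x_j$. The forwarding condition applies to the links that are present. Accuracy refers to all networks on $Q$.

**Proposition 3 (Identifiers).** Let $0<\epsilon\le1/8$ and $N\ge(d+1)/\epsilon$. For every accurate named monotone protocol of width $d$, there are a network on $Q$ and a steady state with the following property. After links into the sink are suitably degraded, $\pi(t)$ fails to be $\epsilon$-optimal for every $0\le t\le N(8\epsilon)^{-1/d}/22$.

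*Proof.* Choose a probe $w$, and call the nodes of $R=Q\setminus\{s,w\}$ relays. Lemma 1 remains valid with the scores $S_{wv}$ and $S_{ws}$.

*(Responses.)* Let $x\in X^R$. Give a relay $v$ lossless links to all other relays, which advertise $x$, and an exit of probability $b/K$. Let $G_b(x)(v)$ be the advertisement at the least fixed point of its update. Put $y_b=\operatorname{lfp}G_b\in X^R$.

Similarly, let $\varphi_{vu}(\xi)$ be the advertisement at the least fixed point when the only link of $v$ is a lossless link to $u$, which advertises $\xi$. An absent link may be assigned any advertisement and then improved, so

$$
\varphi_{vu}(x(u))\le G_b(x)(v). \tag{7}
$$

For a sequence $P=(v_0,\dots,v_k)$ of distinct relays, define
$$h(a,P)=\varphi_{v_kv_{k-1}}\circ\dots\circ\varphi_{v_1v_0}\big(y_a(v_0)\big).$$
By (7), $h(a,P)\le y_a(v_k)$.

Consider the network that has only the lossless links $v_\ell\to v_{\ell-1}$, an exit of probability $(b+1)/K$ at $v_0$, and a probe attached to $v_k$ with $q=q_b$. In the run from the least state, $v_0$ never advertises more than $y_{b+1}(v_0)$. Inductively, $v_k$ never advertises more than $h(b+1,P)$. Accuracy and Lemma 1 give

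$$
S_{wv_k}\big(1,h(b+1,P)\big)>S_{ws}(q_b,\mathbf 1). \tag{8}
$$

*(Hubs.)* Put $n=\lfloor N/(2d)\rfloor\ge N/(4d)$. Designate $(d+1)K\le N/4$ relays as *hubs*. Since $N\ge16$, at least $dn$ other relays remain.

Let $U$ be a set of at least $d+1$ hubs, and let $0\le j\le d$. For $v\in U$, define $H_U(a,j)(v)$ as the coordinatewise maximum of $h(a,P)$ over all sequences $P=(v_0,\dots,v_{jn})$ of distinct relays such that:

- $v_{jn}=v$;
- $v_0,v_n,\dots,v_{jn}$ lie in $U$;
- the other entries are not hubs.

Such sequences exist. Outside $U$, set $H_U(a,j)=0$.

The vector $H_U(a,j)$ is at most $y_a$, and it is non-decreasing in $a$ and $U$. It is non-increasing in $j$, because deleting the first $n$ entries of $P$ cannot decrease $h(a,P)$. Applying (7) along the last $n$ steps of each sequence gives the analogue of (4):

$$
G_b^n\big(H_U(a,j)\vee y_b\big)\ge H_U(a,j+1)\vee y_b\qquad(j<d). \tag{9}
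$$

*(Induction.)* We strengthen Claim $(f,r)$ as follows.

> Let $j=d-f$, $a-b\ge\binom{f+r}f$ and $|U|\ge(d+1)\binom{f+r}f$. Suppose that at every $v\in U$, at least $j$ coordinates of $H_U(a,j)(v)$ are at most those of $y_b(v)$. Then there are $b'$ with $b\le b'<a$, and $U'\subseteq U$ with $|U'|\ge d+1$, such that
> $$G_{b'}^{(f+r)n}\big(H_U(a,j)\vee y_{b'}\big)\ge H_{U'}(b'+1,d).$$

The cases $f=0$ and $r=0$ are proved as before, with $U'=U$. Otherwise, define $a'$ as before. Let $B$ be the set of $v\in U$ at which the following inequality fails:
$$H_U(a,j+1)(v)\vee y_b(v)\ge H_U(a',j)(v).$$

Suppose $|B|\ge(d+1)\binom{f+r-1}{f-1}$. At each $v\in B$, the argument of Case 2 gives $j+1$ coordinates of $H_U(a,j+1)(v)$ that are at most those of $y_{a'}(v)$. The same then holds for $H_B(a,j+1)(v)$. Use (9), followed by Claim $(f-1,r)$ for $a'<a$ and the set $B$.

Otherwise, $|U\setminus B|\ge(d+1)\binom{f+r-1}f$, and $H_U(a,j+1)\vee y_b\ge H_{U\setminus B}(a',j)$. The coordinate hypothesis persists because $H_{U\setminus B}(a',j)\le H_U(a,j)$. Use (9), followed by Claim $(f,r-1)$ for $b<a'$ and the set $U\setminus B$. This completes the induction.

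*(Conclusion.)* Apply Claim $(d,\sigma-d)$ to the levels $0<K$ and the set of all hubs. It yields a level $b<K$, a hub $v$ and a sequence $P$ ending at $v$ with
$$G_b^{\sigma n}(y_K)(v)\ge h(b+1,P).$$

Link all relays to one another losslessly, give them lossless exits, and attach the probe to $v$ with $q=q_b$. Start from the least fixed points that define $G_K(y_K)=y_K$, with the probe at a fixed point of its update. Lower all exits to $b/K$.

As in Proposition 1, the relay states are non-increasing, and (3) gives $x(t)\ge G_b^t(y_K)$. Hence $v$ advertises at least $h(b+1,P)$ for all $t\le\sigma n$, although $\rho^\star_v=b/K$. By (8) and Lemma 1, none of these policies is $\epsilon$-optimal. Finally, (5) gives $\sigma n>N(8\epsilon)^{-1/d}/(8\mathrm e)$, and $8\mathrm e<22$. $\blacksquare$

## V. Fast Protocols: Properties & Implementation Details

The protocols in this section use no identifiers and advertise their entire state. A maximum over an empty neighbor list is $0$, and $[x]_+=\max\{x,0\}$.

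**Definition 6 (Estimator).** An *$(\eta,\tau)$-estimator* of width $k$ is a monotone update on $[0,1]^k$ together with an order-preserving function $E\ge0$. It must satisfy
$$\rho^\star_i\le E(x_i(t))\le\rho^\star_i+\eta\qquad(i\ne s,\ t\ge\tau)$$
on every network with at most $N$ nodes, from every initial state. The constant $E=1$ is a $(1,0)$-estimator of width zero.

One additional measure sharpens an estimator. The coarse estimate caps stale values, so the new measure has only a short distance to fall.

**Lemma 3 (Refinement).** Take an $(\eta,\tau)$-estimator and a target accuracy $0<\kappa\le1$, and put $\delta=\kappa/N$. Add a measure $\mu$, with $\mu_s=1$ and

$$
\mu_i(t+1)=\min\Big\{E(x_i(t)),\ \big[\max_{j\in\mathcal N(i)}p_{ij}\mu_j(t)-\delta\big]_+\Big\}. \tag{10}
$$

Let node $i$ forward uniformly over the maximizers of $p_{ij}\mu_j(t)$ if the maximum exceeds $\delta$, and not forward otherwise. Put $\tau'=\tau+N(\eta/\kappa+3)$. Then:

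1. This is a monotone protocol, and $\mu+\kappa$ is a $(\kappa,\tau')$-estimator.
2. For $t\ge\tau'$, the policy is constant, loop-free and $\kappa$-optimal.

*Proof.* Monotonicity is clear, with score $p\mu$.

*(The limit.)* Give the trivial walk at $s$ the value $1$. Give a walk $(i,j,\dots,s)$ the value $p_{ij}V-\delta$, where $V$ is the value of its tail. Along a walk of positive value, the tail values increase strictly toward $s$. Deleting a cycle from such a walk therefore cannot decrease its value.

Let $\mu^\star_i$ be the maximum of $0$ and the values of all walks from $i$. When positive, it is attained on a path with fewer than $N$ links. Hence, for $i\ne s$,

$$
\mu^\star_i=\big[\max_jp_{ij}\mu^\star_j-\delta\big]_+,\qquad \rho^\star_i-\kappa\le\mu^\star_i\le\rho^\star_i. \tag{11}
$$

*(No underestimates.)* From time $t_0=\lceil\tau\rceil$ on, the cap in (10) is at least $\rho^\star_i\ge\mu^\star_i$. Induction along a best path gives $\mu(t)\ge\mu^\star$ for $t\ge t_0+N-1$.

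*(No overestimates.)* At time $t_0+1$, the cap and (11) give $\mu_i\le\mu^\star_i+\eta+\kappa$ for every $i$. Suppose $\mu_{i_0}(t)>\mu^\star_{i_0}$ at a time $t=t_0+1+\ell$. We construct a walk $i_0,\dots,i_\ell$ and write $D_k=\mu_{i_k}(t-k)-\mu^\star_{i_k}$.

If $D_k>0$, then $i_k\ne s$ and $\mu_{i_k}(t-k)>0$. By (10), some neighbor $i_{k+1}$, reached by a link of probability $p$, satisfies
$$\mu_{i_k}(t-k)\le p\,\mu_{i_{k+1}}(t-k-1)-\delta.$$
Together with (11), this gives $0<D_k\le pD_{k+1}\le D_{k+1}$. It also shows that the values $\mu_{i_k}(t-k)$ increase by at least $\delta$ at each step. Consequently, if $i_k=i_{k'}$ with $k<k'$, then $D_{k'}-D_k\ge\delta(k'-k)$.

The walk splits into closed subwalks joined by at most $N-1$ other steps. Therefore
$$\eta+\kappa\ge D_\ell>\delta(\ell-N+1),$$
that is, $\ell<N\eta/\kappa+2N-1$. This is impossible when $t\ge\tau'$. Thus $\mu(t)=\mu^\star$ for $t\ge\tau'$, and Statement 1 follows from (11).

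*(Routes.)* At $\mu^\star$, exactly the nodes $i\ne s$ with $\mu^\star_i>0$ forward. Every link they use has $p_{ij}\mu^\star_j=\mu^\star_i+\delta$, so $\mu^\star$ increases strictly along each route, and there are no loops. Induction in decreasing order of $\mu^\star$ gives $\rho^\pi_i\ge\mu^\star_i\ge\rho^\star_i-\kappa$. $\blacksquare$

For large widths, a faster first stage is available. The discount in GODDeS can be read as giving an advertisement one life, which it may lose at each hop. We give it $k$ lives.

**Lemma 4 (Erlang Cascade).** For $1\le k\le N$ and $0<\eta\le1$, there is an $(\eta,\tau)$-estimator of width $k$ with

$$
\tau=2\mathrm eN\,(2/\eta)^{1/k}\Big(\ln2+\frac{\ln(2/\eta)}k\Big).
$$

*Proof.* Put $\alpha=k(\eta/2)^{1/k}/(\mathrm eN)\le1$. With the convention $x_{j,0}=0$ at every node, including the sink, use the update

$$
x_{i,c}(t+1)=\max_{j\in\mathcal N(i)}p_{ij}\big[(1-\alpha)x_{j,c}(t)+\alpha x_{j,c-1}(t)\big],\qquad1\le c\le k.
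$$

Let $\beta_c(t)=\Pr[\mathrm{Bin}(t,\alpha)<c]$. Then $\beta_0=0$, $\beta_c(0)=1$ for $c\ge1$, and
$$\beta_c(t+1)=(1-\alpha)\beta_c(t)+\alpha\beta_{c-1}(t).$$

Since $p_{ij}\rho^\star_j\le\rho^\star_i$, induction on $t$ gives $x_{i,c}(t)\le\rho^\star_i+\beta_c(t)$. If a best path from $i$ has $\ell<N$ links, induction along it gives $x_{i,c}(t)\ge\rho^\star_i\beta_c(\ell)$ for $t\ge\ell$.

A union bound gives
$$1-\beta_k(\ell)\le\binom Nk\alpha^k\le(\mathrm eN\alpha/k)^k=\eta/2.$$
Markov's inequality, applied to $2^{-\mathrm{Bin}(t,\alpha)}$, gives
$$\beta_k(t)\le2^k(1-\alpha/2)^t\le2^k\mathrm e^{-\alpha t/2}\le\eta/2\qquad(t\ge\tau).$$
Since $\tau\ge N$, the function $E(x_i)=x_{i,k}+\eta/2$ has the required property. $\blacksquare$

**Proposition 4 (Width–Time Trade-off).** For $0<\epsilon<1$ and $1\le d\le N$, there is a monotone protocol of width $d$ with recovery time at most

$$
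20N\epsilon^{-1/d}\min\{d,\;1+\ln(1/\epsilon)/d\}.
$$

Its policy is constant and loop-free from that time on. Consequently, (1) holds for $\epsilon\le1/8$ and $d\le N-3$. In that range:

1. $T_d(N,\epsilon)=\Theta(N\epsilon^{-1/d})$ for every fixed $d$.
2. $T_d(N,\epsilon)=O(N)$ if and only if $d=\Omega(\log(1/\epsilon))$.

*Proof.* Put $\Lambda=\epsilon^{-1/d}$. Start from the constant estimator and apply Lemma 3 with $\kappa=\Lambda^{-1},\Lambda^{-2},\dots,\Lambda^{-d}$ in turn. Forward according to the last measure. The total time is $dN(\Lambda+3)\le4dN\Lambda$.

For $d\ge2$, we may instead apply Lemma 4 with $k=d-1$ and $\eta=\Lambda^{-k}$, followed by Lemma 3 with $\kappa=\epsilon$. The total time is then at most
$$4\mathrm eN\Lambda(2\ln2+\ln\Lambda)+4N\Lambda\le19.1\,N\Lambda(1+\ln\Lambda).$$

Take the better construction. The slack in the constant absorbs rounding to an integer. Proposition 1 supplies the lower bound in (1), and both statements follow. $\blacksquare$

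In both constructions, all measures are updated in every round, so no node needs to know when an earlier stage has settled. A round costs $O(d)$ arithmetic operations per link.

**Remark 2.** Some restriction on $d$ is necessary in Proposition 1. With $\alpha=1$ and $k=N$, the cascade is a $(0,N)$-estimator. One refinement then gives width $N+1$ and recovery time at most $4N$, for every $\epsilon$.

## VI. Examples & Discussion

**The discount in GODDeS.** Proposition 5 of [1], which asserts that $\theta=\epsilon/m^2$ is $\epsilon$-optimal, is false as stated. Take a chain $v_L\to\dots\to v_1\to s$ of lossless links. Add a node $w$ with a lossless link to $v_L$ and a link of probability $q>0$ to $s$. Here $m=2$ and $\rho^\star_w=1$.

The update (2) is a contraction, so its fixed point is unique. Substitution shows that the fixed point is
$$\nu_{v_k}=(1-\theta)^{2k},\qquad\nu_w=\frac{(1-\theta)^2q}{1+\theta},$$
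provided that $(1-\theta)^{2L+1}<\nu_w$. This holds for all large $L$. Node $w$ then disables the perfect route and delivers only a fraction $q$ of its packets.

For example, take $\epsilon=10^{-3}$, $\theta=\epsilon/4$, $L=2000$ and $q=0.4$. Then $(1-\theta)^{2L+1}<0.368$ and $\nu_w>0.399$, so the loss is $0.6$.

The gap lies in Lemma 3 of [1], which bounds a matrix norm by eigenvalues alone. On the chain, all non-unit eigenvalues vanish, yet discounting changes the measure of $v_L$ by $1-(1-\theta)^{2L}$. Proposition 2 shows that no size-independent monotone rule can both be accurate and always recover. Once $N$ is known, the order $N/\epsilon$ is optimal for one measure, and (10) with $E=1$ attains it without any dependence on $m$.

**The role of monotonicity.** The standard hop-limit device escapes the lower bound. Each node advertises a reliability and a hop count. It ignores neighbors whose count has reached $N-1$, extends the most reliable remaining offer, and breaks ties by fewer hops. After $N$ rounds, every positive offer describes a real walk. After $N$ further rounds, the routes are optimal.

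This rule is not order-preserving, because better news from a neighbor can increase a node's hop count. Thus two numbers suffice for exact recovery in $2N$ rounds, whereas two monotone measures require order $N/\sqrt\epsilon$. Inequality (1) quantifies the cost of relying on decay alone.

## VII. Conclusions & Future Work

For monotone protocols of fixed width $d\le N-3$ and for $\epsilon\le1/8$, the optimal recovery time of $\epsilon$-optimal routing is $\Theta(N\epsilon^{-1/d})$. Nonlinear updates and private monotone memory do not improve the exponent. Identifiers do not improve it either, once $N\ge(d+1)/\epsilon$. Several questions remain open:

1. Is the factor $\min\{d,1+\ln(1/\epsilon)/d\}$ in (1) necessary?
2. Does Proposition 3 hold for smaller $N$, or for networks of bounded degree?
3. Our hard instances use lossless relay links. What is the trade-off when every drop probability is at least some $\gamma>0$?
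4. Can private randomization improve the exponent $1/d$?
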